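# Incentivising Exploration with Payments when Contexts Are Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform that uses payments to steer myopic users in a linear contextual bandit, but never observes their contexts. It sees only the item each user picks and a noisy reward. We show that, among regret bounds polynomial in the dimension, the optimal exponent of the horizon $T$ is exactly $5/9$. An efficient algorithm attains this exponent against adaptively adversarial contexts, with no initial exploration phase. The matching lower bound holds with two items, i.i.d. contexts and unlimited payments. Regret of order $\sqrt T$ is impossible already in dimension six. Without payments, no bound polynomial in the dimension has an exponent below one.

## 1 Introduction

An online store or a mobile health app often does not know the circumstances behind a user's decision. Her budget, symptoms or schedule may stay on her device. The platform can describe its items, offer discounts, and record what she chose and how she rated it. It would still like each user to end up with the item that suits her best.

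Agrawal and Tulabandhula [1] model such a platform as a contextual bandit with myopic users and adversarial contexts. Building on the smoothed analysis in [14], they propose random payments and state a regret bound of order $\sqrt T$. A distinctive feature of their scheme is that payments are set without seeing the current context. The context is revealed afterwards and used in a regression, and they list partially observed users as an open direction. We ask how far this feature can be pushed: what if no context is ever revealed? The delayed observation is valuable. With it, simply displaying a Thompson sample gives regret $\mathrm{poly}(N,d,\log T)\sqrt T$ for $N$ arms in dimension $d$, without any payments [2].

Paying for exploration was studied in [11]. In [5], the principal does not see individual preferences, but knows their distribution, and each pull reveals a noisy copy of the arm's whole attribute vector. In [13, 16], the principal has less information than the agents, but the agents run their own regression on past contexts. In our setting nobody holds those data.

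The closest feedback model is that of Hanna, Yang and Fragouli [12]. They obtain $\tilde O(d\sqrt T)$ regret without observing contexts when these are drawn from a *known* distribution. For an unknown distribution, each user sends about $5d$ bits describing her context. Under local privacy, $\sqrt T$ regret is also attainable [6]. Such messages are separate from the action, so they cost no welfare. Our users send no message, and the platform can query them only by distorting their choices. We know of no earlier bound of the form $\mathrm{poly}(N,d)\,T^{1-c}$ for this feedback with unknown or adversarial contexts.

Our algorithm uses the Gaussian online Newton method and the log-determinant argument of bandit convex optimisation [15, 10]. Measuring surplus with random prices is a classical idea [3], used for online welfare maximisation in [4]. Our lower bound uses moment matching along a hidden direction [8], in the spirit of statistical query lower bounds for halfspaces [9, 7].

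*Main contributions:* First, we give an algorithm with regret $\mathrm{poly}(N,d,\log T)\,T^{5/9}$ and expected payments at most $T^{5/9}$ (Theorem 3.1). Second, for every $\delta>0$ and $d\ge T^\delta$, we show that every scheme has regret $\Omega_\delta(T^{5/9})$ (Theorem 3.2). Finally, we prove a lower bound of $\Omega(T^{15/28})$ for $d=6$ (Theorem 3.3), and a nearly linear lower bound for platforms that cannot pay (Theorem 3.4).

## 2 Problem Statement

There are $N\ge2$ arms with unknown attributes $\mu_i\in\mathbb R^d$, $\|\mu_i\|\le1$, and a known horizon $T\ge3$. The user in round $t$ has a context $\theta_t\in\mathbb R^d$ with $\|\theta_t\|\le1$. An adversary chooses $\theta_t$ knowing all earlier rounds, but not the platform's random draws in round $t$.

**User choice and reward model:** The platform posts a *menu*, consisting of a displayed vector $v_i\in\mathbb R^d$ and a payment $p_i\ge0$ for each arm. The user picks
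$$i_t=\arg\max_i\,(\theta_t\cdot v_i+p_i),$$
with ties going to the smallest index. Her mean reward is $\theta_t\cdot\mu_{i_t}$. Only differences of payments affect her choice, so negative payments would add no power.

**Feedback model:** The platform observes only $i_t$ and $y_t=\theta_t\cdot\mu_{i_t}+\eta_t$. The noise $\eta_t$ is i.i.d., centred and 1-sub-Gaussian. The least-squares estimates displayed in [1] cannot be computed from this feedback, so we let the platform choose and randomise its displays freely. Our algorithm uses this freedom, and our lower bounds hold despite it.

**Learning objective:** The platform minimises the regret
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t}\Big).$$
Its expected payments are $\mathbb E\sum_t p_{i_t}$.

## 3 Algorithms and Guarantees

We begin with an informal account of the exponent. Suppose a fraction $m$ of the users choose wrongly and lose $h$ each. Ignoring them costs $mhT$. Payments of size $h$ detect them through a shift of size $m$ in demand. This takes $1/m^2$ rounds and costs the other users $h$ per round. Large payments can screen out all other users, but cost a constant per round and yield information $mh^2$. The three costs
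$$mhT,\qquad h/m^2,\qquad 1/(mh^2)$$
all equal $T^{5/9}$ when $h=T^{-1/9}$ and $m=T^{-1/3}$. The algorithm therefore uses small payments to resolve errors below $T^{-1/9}$, and large payments for errors above it.

Let $D=Nd$. Stack the attributes into $\mu\in\mathbb R^D$, and stack estimates and displays in the same way. For a sufficiently large absolute constant $C_0$, set
$$\kappa=(D\log T)^{-C_0},\quad \gamma=\kappa^2T^{-5/9},\quad h=T^{-1/9},\quad \lambda=\frac1{16ND},\quad B=14\sqrt N,$$
$$q_2=\tfrac13T^{-1/3},\qquad q_3=\tfrac13T^{-4/9},\qquad q_1=1-q_2-q_3.$$
Let $\rho(r)=1/[Z(r+1/T)(r+1)]$ be a probability density on $(0,\infty)$. Its normalising constant satisfies $Z\le2\log T$. For $\xi\in\mathbb R^D$, put
$$W_2=\xi\xi^\top-I,\qquad W_3=(\|\xi\|^2-D-2)\,\xi .$$
Under $\xi\sim\mathcal N(0,I)$, both are orthogonal to all affine functions of $\xi$.

> **Algorithm 1: CBwProbes**
>
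> Set $A_1=\lambda I$ and $\hat\mu^1=0$. In round $t$, draw $\xi\sim\mathcal N(0,I_D)$ and put $w=A_t^{-1/2}\xi$, with blocks $w_1,\dots,w_N$. Run a round of type $k$ with probability $q_k$.
>
> **Type 1 (no payments).** Display $\hat\mu^t+w$. Set $\hat g_t=(\gamma/q_1)\,y_t\xi$ and $\hat H_t=0$.
>
> **Type 2 (small payments).** Display $\hat\mu^t+w$. Draw $\tau\in[0,h]$ and $U\in[0,1]^N$ uniformly, and offer $p_i=\tau U_i$. Set $(\hat g_t,\hat H_t)=-(\gamma h/q_2)\,U_{i_t}\,(W_3,W_2)$.
>
> **Type 3 (large payments).** Draw a uniform arm $j$, a scale $r\sim\rho$, and one of the three cases below uniformly. Arm $j$ has display $w_j/r-\alpha\hat\mu^t_j/B$ and payment $0$. All other arms have display $0$ and payment $1$. With $\chi=\kappa\mathbf 1\{i_t=j\}/\rho(r)$, the cases are:
>
> - $\alpha=0$, and $(\hat g_t,\hat H_t)=(-2B\chi\xi,\ 0)$;
> - $\alpha=1$, and $(\hat g_t,\hat H_t)=(2(y_t+B)\chi\xi,\ 0)$;
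> - $\alpha$ uniform on $[0,1]$, and $(\hat g_t,\hat H_t)=(0,\ 2r\chi W_2)$.
>
> **Update.** Set $A_{t+1}=A_t+A_t^{1/2}\hat H_tA_t^{1/2}$ and $\hat\mu^{t+1}=\hat\mu^t+A_{t+1}^{-1}A_t^{1/2}\hat g_t$. If $A_{t+1}$ is not positive definite, post the zero menu from then on.

Write $X\lesssim Y$ if $X\le(D\log T)^CY$ for an absolute constant $C$ that does not depend on $C_0$. Within a round we drop the index $t$, and expectations are conditional on the past and on $\theta_t$.

Let $\phi_i\in\mathbb R^D$ contain $\theta$ in block $i$ and zeros elsewhere. The analysis uses
$$e=A^{1/2}(\mu-\hat\mu),\qquad x_i=A^{-1/2}\phi_i,\qquad S^2=\sum_i\|x_i\|^2,$$
$$b_i=\theta\cdot\hat\mu_i,\qquad a_i=\theta\cdot\mu_i=b_i+x_i\cdot e,\qquad f(\xi)=\max_i\,(b_i+x_i\cdot\xi),$$
$$M=\mathbb E[W_2f(\xi)],\qquad K=\frac{\kappa q_3}{3N}\sum_j\frac{x_jx_j^\top}{1+b_j/B},\qquad H=\gamma M+K.$$

**Definition 3.1.** Let $\bar A_1=\lambda I$. Round $t$ is *good* if all earlier rounds are good, $\frac12\bar A_t\preceq A_t\preceq2\bar A_t$, and $\|e_t\|\le D^{-1/2}$. After a good round, put $\bar A_{t+1}=\bar A_t+A_t^{1/2}H_tA_t^{1/2}$.

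**Lemma 3.1.** *In a good round, $M,K\succeq0$ and*
$$\gamma\operatorname{tr}M+\kappa q_3S^2\lesssim\operatorname{tr}H\lesssim\kappa.\tag{1}$$
*Moreover:*

*(a) The expected regret is at most $2\operatorname{tr}M$ given type 1, and is $\lesssim h+S$ given type 2.*

*(b) $\|\mathbb E\hat H-H\|+\|\mathbb E\hat g-He\|\lesssim\kappa\operatorname{tr}H$.*

*(c) $\mathbb E(\|\hat H\|^2+\|\hat g\|^2)\lesssim\kappa(\operatorname{tr}H+1/T)$. Also, $\|\hat H\|+\|\hat g\|\lesssim\kappa$ whenever $\|\xi\|+|\eta|\le6\sqrt{D\log T}$.*

*Proof.* By induction over good rounds, $\bar A\succeq\lambda I$, so $A\succeq\lambda I/2$. Hence $S\lesssim1$ and $\|\mu-\hat\mu\|\le\sqrt{32N}$. This gives $|b_i|\le B/2$, so $K\succeq0$.

The matrix $M$ is the Hessian at zero of the convex function $z\mapsto\mathbb Ef(z+\xi)$, so $M\succeq0$. Let $i(\xi)$ be the arm chosen in a type 1 round. Then $\nabla f(\xi)=x_{i(\xi)}$ almost everywhere, and Gaussian integration by parts gives
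$$M=\mathbb E[\xi\,\nabla f(\xi)^\top].\tag{2}$$
In particular $\operatorname{tr}M\lesssim1$, and (1) follows.

(a) The best mean reward is $f(e)$. In a type 1 round the user obtains
$$a_{i(\xi)}=f(\xi)+(e-\xi)\cdot\nabla f(\xi),\tag{3}$$
whose expectation is $\mathbb Ef+e\cdot\mathbb E\nabla f-\operatorname{tr}M$. Since $\|e\|\le D^{-1/2}$,
$$1+e\cdot\xi+\frac{\|\xi\|^2-D}{2D}\ \ge\ \frac12\Big(1-\frac{\|\xi\|}{\sqrt D}\Big)^2\ge0 .$$
The left side is therefore a probability density with respect to $\mathcal N(0,I)$, and its mean is $e$. Jensen's inequality and $\mathbb E[\xi f]=\mathbb E\nabla f$ give
$$f(e)\le\mathbb Ef+e\cdot\mathbb E\nabla f+\frac{\operatorname{tr}M}{2D}.$$
This proves the first claim. In a type 2 round the regret is at most $h+2\max_i|x_i\cdot(\xi-e)|$, which proves the second.

(b) We add up the contributions of the three types.

*Type 1.* Integration by parts gives $\mathbb E[\xi(\xi\cdot\nabla f)]=\mathbb E[(\|\xi\|^2-D-1)\xi f]$. By (2) and (3), the contribution to $\mathbb E\hat g$ is
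$$\gamma\big(Me-\mathbb E[W_3f]\big).\tag{4}$$

*Type 2.* For $z\in\mathbb R^N$ let $G(z)=\mathbb E\max_i(z_i+hU_i)$, and put $z(\xi)=(b_i+x_i\cdot\xi)_i$. Integrating the derivative of $\max_i(z_i+\tau U_i)$ over $\tau\in[0,h]$ gives
$$-h\,\mathbb E[U_{i_t}\mid\xi,\text{ type 2}]=f(\xi)-G(z(\xi)).$$
The gradient of $G$ is the vector of choice probabilities. The laws of $z+hU$ and $z'+hU$ are within total variation distance $\|z-z'\|_1/h$, so
$$\|\nabla G(z)-\nabla G(z')\|_1\le2\|z-z'\|_1/h.$$
Thus $G(z(\xi))$ is an affine function of $\xi$ plus an error $\lesssim S^2\|\xi\|^2/h$. The affine part is orthogonal to $W_2$ and $W_3$. So type 2 contributes $\gamma\mathbb E[W_3f]$ to $\mathbb E\hat g$ and $\gamma M$ to $\mathbb E\hat H$, up to errors
$$\lesssim\gamma S^2/h=3\kappa^2q_3S^2\lesssim\kappa\operatorname{tr}H.$$
The first of these contributions cancels the second term of (4).

*Type 3.* Fix $j$ and put $z=x_j\cdot\xi$. Up to a null event, arm $j$ is chosen exactly when $r<z/(1+\alpha b_j/B)$. Averaging over $r$ gives
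$$\mathbb E_r\chi=\frac{\kappa z_+}{1+\alpha b_j/B},\qquad \mathbb E_r[2r\chi]=\frac{\kappa z_+^2}{(1+\alpha b_j/B)^2}.$$
We have $\mathbb E[2\xi z_+]=x_j$ and $\mathbb E[W_2z_+^2]=x_jx_j^\top$. Also,
$$\frac{a_j+B}{1+b_j/B}-B=\frac{x_j\cdot e}{1+b_j/B},\qquad\int_0^1\frac{d\alpha}{(1+\alpha b_j/B)^2}=\frac1{1+b_j/B}.$$
Each pair of an arm and a case has probability $q_3/(3N)$. So type 3 contributes exactly $Ke$ to $\mathbb E\hat g$ and $K$ to $\mathbb E\hat H$. This proves (b).

(c) Types 1 and 2 contribute $\lesssim\gamma^2+\gamma^2h^2/q_2\lesssim\kappa^4/T$ to the second moment. In type 3, $\chi\ne0$ forces $r\le2|z|\le2S\|\xi\|$, and
$$\mathbb E_r\chi^2\le\kappa^2\int_0^{2|z|}\frac{dr}{\rho(r)}\le2\kappa^2Z|z|\,(2|z|+1/T)(2|z|+1).$$
So type 3 contributes $\lesssim\kappa^2q_3(S^2+1/T)$, and (1) gives the first claim. The second claim follows from the same bound on $r$ and from $\gamma h/q_2\le3\kappa^2$. ∎

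**Lemma 3.2.** *If $C_0$ is large enough, then $\sum_{t\le T\text{ good}}\operatorname{tr}H_t\lesssim1$ on every sample path. With probability at least $1-2/T$, all rounds are good.*

*Proof.* In a good round, (2) gives $A^{1/2}MA^{1/2}=A^{1/2}\,\mathbb E[\xi\phi_{i(\xi)}^\top]$, which has norm at most $\|A\|^{1/2}$. Also $\|A^{1/2}KA^{1/2}\|\le1$. Hence $\|\bar A_{t+1}\|^{1/2}\le\|\bar A_t\|^{1/2}+1$, and so $\|\bar A_t\|\le t^2$.

By (1) we may assume $\operatorname{tr}H_t\le1$. Since $A_t\succeq\bar A_t/2$,
$$\log\det\bar A_{t+1}-\log\det\bar A_t\ge\log\big(1+\tfrac12\operatorname{tr}H_t\big)\ge\tfrac14\operatorname{tr}H_t .$$
Summing over good rounds proves the first claim.

Put $m_t=A_t(\mu-\hat\mu^t)$. The update rule gives $m_1=\lambda\mu$ and
$$m_{t+1}-m_t=A_t^{1/2}(\hat H_te_t-\hat g_t),\qquad A_t-\bar A_t=\sum_{s<t}A_s^{1/2}(\hat H_s-H_s)A_s^{1/2}.$$
Fix a unit vector $u$ and a level $\nu\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\nu\le2T^2$. Let $\zeta_t=\nu^{-1/2}A_t^{1/2}u$. Let $X_t$ be any one of the four sequences
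$$\pm\kappa^{-1/2}\zeta_t^\top(\hat H_t-H_t)\zeta_t,\qquad\pm\kappa^{-1/2}\zeta_t^\top(\hat H_te_t-\hat g_t),$$
set to zero unless round $t$ is good and $u^\top\bar A_tu\le\nu$. In the remaining rounds $\|\zeta_t\|^2\le2$. Writing $\mathbb E_t$ for the conditional expectation in round $t$, Lemma 3.1 and the first claim give
$$\sum_t\big(|\mathbb E_tX_t|+\mathbb E_tX_t^2\big)\lesssim1.$$
With probability at least $1-1/T$, every round has $\|\xi\|+|\eta|\le6\sqrt{D\log T}$. On that event $|X_t|\lesssim\kappa^{1/2}$, so $|X_t|\le1$ for large $C_0$.

Since $\exp(x)\mathbf 1\{x\le1\}\le1+x+x^2$ for all real $x$, the process
$$\prod_{s\le t}\exp\big(X_s-\mathbb E_sX_s-\mathbb E_sX_s^2\big)\mathbf 1\{X_s\le1\}$$
is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. Take a union bound over the four sequences, all levels $\nu$, and all $u$ in a $(\lambda/T)^{10}$-net of the sphere. The logarithm of the number of choices is $\lesssim1$. So with probability at least $1-2/T$, all partial sums of all these sequences are $\lesssim1$.

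On this event, suppose that all rounds before $t$ are good. For $u$ in the net, choose $\nu$ between $u^\top\bar A_tu$ and twice that value. Since $\bar A_s$ is increasing, no earlier term was set to zero. Therefore
$$|u^\top(A_t-\bar A_t)u|\lesssim\kappa^{1/2}\,u^\top\bar A_tu,\qquad|u\cdot(m_t-m_1)|\lesssim\kappa^{1/2}(u^\top\bar A_tu)^{1/2}.$$
We also have $\lambda I\preceq\bar A_t\preceq T^2I$, and the crude bounds $\|A_t-\bar A_t\|,\|m_t-m_1\|\le4T^3$. For large $C_0$, the two inequalities thus extend from the net to the whole sphere with factors $1/2$ and $1/(4\sqrt D)$ respectively. Hence $\frac12\bar A_t\preceq A_t\preceq2\bar A_t$, and
$$\|e_t\|\le\sqrt2\,\|\bar A_t^{-1/2}m_t\|\le\sqrt2\Big(\sqrt{\lambda N}+\frac1{4\sqrt D}\Big)\le D^{-1/2}.$$
So round $t$ is good. ∎

**Theorem 3.1.** *There is an absolute constant $C$ such that, against every adversary, CBwProbes has*
$$R_T\le(Nd\log T)^C\,T^{5/9}$$
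*and expected payments at most $T^{5/9}$.*

*Proof.* By (1) and Lemma 3.2, sums over good rounds satisfy
$$\sum_t\operatorname{tr}M_t\lesssim\kappa^{-2}T^{5/9},\qquad\sum_tS_t^2\lesssim\kappa^{-1}T^{4/9}.$$
By Lemma 3.1(a), a good round has expected regret $\lesssim\operatorname{tr}M_t+q_2h+q_2S_t+q_3$. Use $q_2S_t\le q_2^2+S_t^2$ and sum over $t$. Rounds that are not good contribute at most $2T\cdot2/T=4$ in expectation. The expected payments are at most $(q_2h+q_3)T\le T^{5/9}$. ∎

**Remark 3.1.** Each round takes a constant number of operations on $D\times D$ matrices. Scaling a whole menu down does not change the user's choice. Displays can therefore be kept in the unit ball, and doing so only lowers the payments.

### 3.1 Other Payment Schemes and Lower Bounds

We now show that no other scheme improves the exponent. Notation introduced in the analysis above is not carried over.

All instances have two arms, $\mathcal N(0,1)$ noise and i.i.d. contexts in $\mathbb R^{1+n}$. Larger dimensions are reached by padding with zeros. We take
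$$\mu_1=\tfrac12(1,u),\qquad\mu_2=0,$$
where $u$ is uniform on the unit sphere of $\mathbb R^n$. The context distribution also depends on $u$.

A menu $\mathcal M$ matters only through $v_1-v_2=(v_0,v)$ and $p=p_1-p_2$. Let $P_u(\mathcal M)$ be the law of the choice and reward, and let $\mathrm{reg}_u(\mathcal M)$ be the expected regret of one round. The squared Hellinger distance is $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Lemma 3.3.** *Let $R>0$. Suppose each permitted menu has a law $Q(\mathcal M)$ and a number $\ell(\mathcal M)\ge0$, neither depending on $u$, such that:*

*(i) $\mathrm{reg}_u(\mathcal M)\ge\ell(\mathcal M)$ for all $u$;*

*(ii) $\mathbb E_u\mathrm{Hel}^2(P_u(\mathcal M),Q(\mathcal M))\le\ell(\mathcal M)/R+1/(1000T)$;*

*(iii) $\mathrm{reg}_u(\mathcal M)\ge R/T$ with probability at least $0.99$ over $u$.*

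*Then every platform has $R_T\ge R/2000$ for some $u$.*

*Proof.* Let $t_1$ be the first round at which the running sum of $\ell(\mathcal M_t)$ exceeds $R/1000$. Let $t_2$ be the first round at which the running sum of $\mathrm{Hel}^2(P_u(\mathcal M_t),Q(\mathcal M_t))$ exceeds $0.02$. Each is $T+1$ if there is no such round. Let $E$ be the event that $t_2\ge t_1$ and at least half of the rounds have $\mathrm{reg}_u(\mathcal M_t)\ge R/T$.

First generate all feedback from $Q$, so that the menus are independent of $u$. By (ii), the Hellinger sum before $t_1$ has mean at most $0.002$. Markov's inequality, applied to this sum and to (iii), gives $\Pr(E)\ge1-0.1-0.02$.

Next consider the hybrid process that uses $P_u$ before round $t_2$ and $Q$ from then on. Along every path, its conditional squared Hellinger distances from the first process sum to at most $0.02$. Backward induction on the affinity $\int\sqrt{dP\,dQ}$, using $(1-x)(1-y)\ge1-x-y$, shows that the two processes have $\mathrm{Hel}^2\le0.02$. Their total variation distance is then at most $0.2$. So $E$ has probability at least $0.68$ in the hybrid process.

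On $E$ we have
$$\sum_{t\le\min(t_2,T)}\mathrm{reg}_u(\mathcal M_t)\ge R/1000.$$
This follows from (i) if $t_1\le T$, and from the second condition in $E$ otherwise. The sum has the same law in the hybrid process and the true process. ∎

**The population.** Fix small $h,m>0$. With probability $1-m$ the user is *common*. Her context is $(\theta_0,0)$, where $\theta_0$ is uniform on $[-1,1]$ or on $[-h,h]$, with equal chance. With probability $m$ she is *rare*, with context $h(b,z)$. A rare user's mean reward from arm 1 is
$$a=h(b+u\cdot z)/2.$$

Put $x=|p|/|v_0|$, with $x=\infty$ if $v_0=0$, and put $\pi=\min(1,x/h)$. Call a menu *blunt* if $x\ge1/2$, and *gentle* otherwise.

Let $\ell(\mathcal M)$ be the part of the regret due to common users, so that (i) holds. All common users with $|\theta_0|<x$ make the same choice. If $\theta_0$ is uniform on $[-w,w]$, this costs at least $\min(w,x)^2/(8w)$. Hence, for an absolute constant $c>0$,
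$$\ell\ge c\ \text{ for blunt menus},\qquad\ell\ge ch\pi^2\ \text{ for gentle menus}.\tag{5}$$

**Lemma 3.4.** *Let $z$ be standard Gaussian in $\mathbb R^n$, or uniform on the unit sphere of $\mathbb R^5$. Suppose $|b|\le L$ and $|b+u\cdot z|\le r(L+|u\cdot z|)$, where $r\le1$. Let $J$ be the indicator that a rare user picks arm 1. For $h$ small enough and $C$ depending only on $L$:*

*(a) Each blunt menu has a law $Q$, independent of $u$, with $\mathrm{Hel}^2(P_u,Q)\le Cmh^2$.*

*(b) For each gentle menu and each number $g$ with $|g|\le hr$, there is a law $Q$, depending only on the menu and $g$, with*
$$\mathrm{Hel}^2(P_u,Q)\le Cm^2\big[(\mathbb EJ-\tfrac12)^2+(\mathbb E[aJ]-g)^2+h^4r^4\big].$$

*Proof.* In both parts, $Q$ changes only the behaviour of rare users.

(a) Under $Q$, a rare user picks arm 1 when $hv\cdot z+p\ge0$, and her reward is pure noise. By convexity, it suffices to show that the two laws for a rare user are at Hellinger distance $O(h)$.

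Removing the mean $a$ from the reward costs squared distance at most $\mathbb Ea^2/8=O(h^2)$. It remains to compare the choices. We have $|hv_0b|\le2Lh|p|$, so the choices coincide if $v=0$. Otherwise let $F$ be the distribution function of one coordinate of $z$, and put $w=p/(h\|v\|)$. The probability of arm 1 under $Q$ is $F(w)$, while $\mathbb EJ$ lies between $F((1-2Lh)w)$ and $F((1+2Lh)w)$.

Either $F=\Phi$, or $F(w)=(1+w)^2(2-w)/4$ on $[-1,1]$. In both cases $w\,(\sqrt F)'(w)$ is bounded, and by symmetry so is $w\,(\sqrt{1-F})'(w)$. So the square roots of the choice probabilities differ by $O(h)$.

(b) Under $Q$, a rare user picks an arm by a fair coin, and has mean reward $2g$ on arm 1. Common users with $|\theta_0|>1/2$ follow the sign of $v_0\theta_0$. So for each choice, both laws have density at least $c\varphi(y)e^{-|y|}$ in the reward $y$.

Put $\|f\|_*^2=\int f(y)^2e^{|y|}\varphi(y)^{-1}dy$. Then $\mathrm{Hel}^2(P_u,Q)$ is at most $Cm^2$ times the squared $\|\cdot\|_*$ distance between the densities for a rare user, summed over the two choices.

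For arm 2 the difference of densities is $(\frac12-\mathbb EJ)\varphi(y)$. For arm 1 it is $\mathbb E[J\varphi(y-a)]-\frac12\varphi(y-2g)$. Taylor's formula gives
$$\|\varphi(y-a)-(1+ay)\varphi(y)\|_*\le Ca^2e^{Ca^2},$$
and $\mathbb E[a^2e^{Ca^2}]=O(h^2r^2)$ for small $h$. Expanding both terms in this way proves (b). ∎

The next lemma lets us hide $u$ from menus without payments.

**Lemma 3.5.** *For each integer $k\ge1$ there are $\beta\ge4$, $\epsilon>0$ and $f:\mathbb R\to[0,1]$ with the following properties. We have $f(s)=0$ for $\beta/2<|s|\le2\beta$, and $f(s)=1$ for $|s|>2\beta$. Let $\psi(s)=(\beta+s)f(s)$, $z\sim\mathcal N(0,I_n)$ and $s=u\cdot z$. Then $\mathbb E|\psi(s)|=1+2\epsilon$. If $|u\cdot v|\le\omega\|v\|$ with $\omega\le1/2$, then for every $v_0$,*
$$\big|\mathbb E[\psi(s)\operatorname{sgn}(\beta v_0+v\cdot z)]-\mathbb E\operatorname{sgn}(\beta v_0+v\cdot z)\big|\le C_k\,\omega^{k+1}.\tag{6}$$

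*Proof.* The statement fixes $\psi$ for $|s|>\beta/2$. For $|s|\le\beta/2$ put $\psi(s)=1+q(s)\mathbf 1\{|s|\le1\}$, where $q$ is the polynomial of degree at most $k$ with
$$\int_{-1}^1s^jq(s)\varphi(s)\,ds=\int_{|s|>\beta/2}s^j(1-\psi(s))\varphi(s)\,ds,\qquad j=0,\dots,k.$$
This linear system has a fixed invertible Gram matrix, and its right side tends to zero as $\beta\to\infty$. For large $\beta$ we get $|q|\le1$ on $[-1,1]$, so $f$ takes values in $[0,1]$.

By construction, $\mathbb E[s^j(\psi(s)-1)]=0$ for $j\le k$. In particular $\mathbb E\psi=1$. Since $\psi<0$ below $-2\beta$, we have $\mathbb E|\psi|>1$, which defines $\epsilon$.

If $v=0$, then (6) follows from $\mathbb E\psi=1$. Otherwise scale $(v_0,v)$ so that $\|v\|=1$, and let $\omega'=u\cdot v$. Given $s$, the sign has mean
$$2\Phi\Big(\frac{\beta v_0+\omega's}{\sqrt{1-\omega'^2}}\Big)-1 .$$
Its derivative of order $k+1$ in $s$ is $O_k(\omega^{k+1})$, uniformly in $s$ and $v_0$. Its Taylor polynomial of degree $k$ at $s=0$ is orthogonal to $\psi-1$. Bounding the remainder proves (6). ∎

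**Theorem 3.2.** *For every $\delta>0$ there is $c_\delta>0$ such that the following holds for all large $T$ and all $d\ge T^\delta$. Every platform, whatever it displays and pays, has*
$$R_T\ge c_\delta\,T^{5/9}$$
*on some instance with two arms and i.i.d. contexts.*

*Proof.* We may assume $\delta\le1/9$. Constants below may depend on $\delta$. Take
$$n=\lfloor T^\delta\rfloor-1,\qquad k=\lceil4/\delta\rceil,\qquad h=T^{-1/9},\qquad m=T^{-1/3}.$$
Generate a rare user as follows. Draw $z\sim\mathcal N(0,I_n)$ and let $s=u\cdot z$. Set $b=\beta$ with probability $f(s)$, and $b=-s$ otherwise. Then multiply $(b,z)$ by a fair random sign. Users with $b=-s$ are indifferent between the arms, and they keep $z$ exactly Gaussian. Lemma 3.4 applies with $L=2\beta$ and $r=1$. We enforce $\|\theta\|\le1$ at the end.

Call $u$ *unaligned* with a menu if $|u\cdot v|\le n^{-1/4}\|v\|$. By concentration on the sphere, this fails with probability at most $2e^{-\sqrt n/2}=o(1/T)$. When it holds, the error in (6) is $o(1/T)$.

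Fix a gentle menu and an unaligned $u$. Let $Y=b+v\cdot z/v_0$. For $0\le w\le1$,
$$\Pr(|Y|\le w)\le\Pr(|\beta+v\cdot z/v_0|\le w)+\Pr(|(v/v_0-u)\cdot z|\le w)\le Cw.$$
For the first term, every centred normal density is at most 1 outside $[-1,1]$. For the second, unalignment gives $\|v/v_0-u\|\ge1/2$. The payment changes a rare user's choice only if $|Y|\le x/h$, so it does so with probability at most $C\pi$.

If $p=0$, symmetry gives
$$\mathbb EJ=\tfrac12,\qquad\mathbb E[aJ]=\tfrac h4\,\mathbb E[\psi(s)\operatorname{sgn}(\beta v_0+v\cdot z)].$$
Put $g=\frac h4\mathbb E\operatorname{sgn}(\beta v_0+v\cdot z)$, which does not depend on $u$. For general $p$, (6) and the Cauchy–Schwarz inequality give
$$|\mathbb EJ-\tfrac12|\le C\pi,\qquad|\mathbb E[aJ]-g|\le C(h^2+h\sqrt\pi).\tag{7}$$

We now check Lemma 3.3 with $R=c'T^{5/9}$ for a small constant $c'$.

*Condition (ii).* For gentle menus, Lemma 3.4(b), (7) and (5) give
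$$\mathbb E_u\mathrm{Hel}^2\le Cm^2(\pi^2+h^4)+o(1/T)\le C'T^{-5/9}\ell+o(1/T),$$
because $m^2/h=T^{-5/9}$ and $m^2h^4=T^{-10/9}$. For blunt menus, Lemma 3.4(a) and (5) give $\mathrm{Hel}^2\le Cmh^2\le C'T^{-5/9}\ell$.

*Condition (iii).* The best expected reward of a rare user is $\mathbb Ea_+=\frac h4(1+2\epsilon)$, while $g\le h/4$. Suppose the menu is gentle, $u$ is unaligned, and $\pi$ is below a small constant. Then (7) gives $\mathrm{reg}_u\ge mh\epsilon/4$. If $\pi$ exceeds that constant, or the menu is blunt, then (5) gives $\mathrm{reg}_u\ge ch$. Since $mh=T^{-4/9}$, condition (iii) holds.

Finally, replace every context of norm above one by zero. Since $\sqrt n\le T^{1/18}$, this ever happens with probability at most $Te^{-\Omega(T^{2/9})}$. Coupling the two processes and applying Cauchy–Schwarz shows that the regret changes by $o(1)$. ∎

**Remark 3.2.** A bound $d^CT^{5/9-\varepsilon}$ would contradict Theorem 3.2 with $\delta<\varepsilon/C$. So the exponent in Theorem 3.1 is optimal among bounds polynomial in $d$. The next theorem rules out $\sqrt T$ under any dependence on $d$.

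**Theorem 3.3.** *For $d=6$ and large $T$, every platform has $R_T\ge cT^{15/28}$ on some instance with two arms and i.i.d. contexts, where $c>0$ is absolute.*

*Proof.* Take $h=c_1T^{-3/28}$ for a small constant $c_1$, and let $m=h^3$ and $r=h^{1/3}$. For rare users, let $z$ be uniform on the unit sphere of $\mathbb R^5$ and let $b=\sigma r-u\cdot z$, where $\sigma$ is an independent fair sign. Then $a=\sigma hr/2$, and Lemma 3.4 applies with $L=2$.

For a gentle menu put $\Lambda=1+1/\|v/v_0-u\|$. A ball of radius $w$ contains $u$ with probability $O(w^4)$, so $\mathbb E_u\Lambda^2\le C$.

Without the payment, a rare user follows the sign of $v_0\big(\sigma r+(v/v_0-u)\cdot z\big)$, which is a fair coin. A coordinate of $z$ has bounded density, so the payment changes her choice with probability at most $C\pi\Lambda$. Dropping the term $\sigma r$ changes it with probability at most $Cr\Lambda$, and makes it independent of $\sigma$. Therefore
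$$|\mathbb EJ-\tfrac12|\le C\pi\Lambda,\qquad|\mathbb E[aJ]|\le Chr(r+\pi)\Lambda,$$
and she picks the wrong arm with probability at least $\frac12-C(r+\pi)\Lambda$.

Lemma 3.4(b) with $g=0$, together with (5), gives
$$\mathbb E_u\mathrm{Hel}^2\le Cm^2(\pi^2+h^2r^4)\le C'h^5\ell+Ch^{28/3}.$$
The last term is at most $1/(1000T)$ for small $c_1$. Blunt menus have $\mathrm{Hel}^2\le Cmh^2\le C'h^5\ell$.

With probability $0.99$, $\Lambda$ is at most an absolute constant. Splitting on the size of $\pi$ as before then gives $\mathrm{reg}_u\ge cmhr=ch^{13/3}$. So Lemma 3.3 applies with $R=c'T^{15/28}$. ∎

**Theorem 3.4.** *Let $0<\delta\le1/9$, let $T$ be large, and let $d\ge T^\delta$. Every platform that makes no payments has $R_T\ge c_\delta T^{1-\delta/2}$ on some instance with two arms and i.i.d. contexts.*

*Proof.* Take $n$ and $k$ as in Theorem 3.2, and let $h=n^{-1/2}$. All users are now generated in the same way. Draw $s$ from the density $|\psi|\varphi/(1+2\epsilon)$. Let $z$ be $su$ plus a standard Gaussian vector in $u^\perp$. With a fair sign $\sigma$, put
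$$\theta=\frac{\sigma h\,(\beta,z)}{\beta+s}.$$
Since $|\beta+s|\ge2$, we have $\|\theta\|>1$ with probability $e^{-\Omega(n)}$. Such contexts are handled as in Theorem 3.2.

Arm 1 has mean reward $\sigma h/2$. If $(v_0,v)\ne0$, then for either value of $\sigma$ the user picks her better arm with probability
$$\frac12+\frac{\mathbb E[\psi(u\cdot z')\operatorname{sgn}(\beta v_0+v\cdot z')]}{2(1+2\epsilon)},\qquad z'\sim\mathcal N(0,I_n).$$
This probability determines the law of the feedback. For unaligned $u$, (6) puts it within $o(1/T)$ of a number that is independent of $u$ and at most $1-\epsilon/(1+2\epsilon)$. Let $Q$ be the law determined by that number. Since $\mathrm{Hel}^2$ is at most the total variation distance, $\mathbb E_u\mathrm{Hel}^2=o(1/T)$.

If $(v_0,v)=0$, the feedback is independent of $u$ and half of the users choose wrongly. So Lemma 3.3 applies with $\ell=0$ and $R=chT$. ∎

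**Remark 3.3.** Without payments, a choice does not change when the context is multiplied by a positive number. Payments supply a unit in which the strength of a preference can be measured. If all contexts had a known constant coordinate, displays could imitate payments. The contexts in Theorem 3.4 have no such coordinate.

## 4 Conclusion

A platform can learn to serve myopic users without ever seeing their contexts. Among bounds polynomial in the dimension, the optimal regret exponent is $1/2$ when contexts are revealed afterwards. It is $5/9$ when they stay hidden and payments are allowed, and $1$ when payments are forbidden as well. Several questions remain.

- For fixed $d\ge6$, our bounds place the exponent between $15/28$ and $5/9$, and we have not determined it.
- We have not optimised the polynomial in $N$ and $d$ in Theorem 3.1.
- Type 3 rounds display vectors far from the platform's estimates. Requiring all displays to stay near those estimates might raise the exponent.
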